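\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{Def}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cO}{\mathcal O}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\inte}{int}
\begin{document}

\title{Finite Determination of Maximal Output Admissible Sets Is Decidable for Disturbance-Free Linear Systems with Semialgebraic Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximal output admissible set of a disturbance-free discrete-time linear system is computed by adding the constraints one time step at a time. This recursion need not stop, and reference governors force it to by tightening the steady-state constraint. We give a necessary and sufficient condition for the exact recursion to stop. It holds for every system matrix and every semialgebraic constraint set, in particular for every finite union of polytopes. The condition is decidable for algebraic data, and in polynomial time for rational unions of polytopes in fixed dimension. When the constraint set is one convex polyhedron, we also decide whether the exact set has any finite description by polynomial inequalities, and compute one if it does. Explicit answers are derived for several classes of tracking problems. With bounded disturbances, deciding whether the recursion stops is shown to be at least as hard as the Positivity Problem for linear recurrences.
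\end{abstract}

\section{Introduction}
Reference governors, and the terminal constraints of many predictive controllers, rely on the Maximal Output Admissible Set (MOAS) \cite{GT,survey}. It consists of the initial conditions whose free response never violates the constraints. Gilbert and Tan \cite{GT} compute it by imposing the constraints at times $0,1,2,\dots$ until a new time step adds nothing. If this happens, the MOAS is called \emph{finitely determined}. They proved that it happens for asymptotically stable observable systems when the constraint set is bounded and has the origin in its interior.

Tracking problems do not meet these conditions, since a constant reference contributes the eigenvalue one. The usual remedy is to give up the exact set and tighten the steady-state constraint. For constraints given by a union of polytopes, Castroviejo-Fernandez and Kolmanovsky \cite{CK} build a safe set from the tightened MOAS of the individual polytopes and of sets that bridge them. They note that the exact MOAS may not be computable in finite time, and that admissible trajectories may bypass their safe set. This raises a basic question: for which systems and constraint sets does the exact recursion stop?

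Running the recursion can only confirm a positive answer. There is also reason to expect the question to be hard. Testing whether \emph{one given point} lies in the MOAS of one half-space is the Positivity Problem for linear recurrences. Its decidability is, to our knowledge, still open, and already at order six it would require advances in Diophantine approximation \cite{OW}. We show that finite determination can be decided nevertheless. The contributions are the following.
\begin{itemize}
\item We characterize finite determination for every disturbance-free linear system and every semialgebraic constraint set (Theorem~\ref{thm:crit}). Stability, observability, convexity and compactness are not assumed.
\item We prove that the characterization is decidable for algebraic data. For rational data, with the dimension and the degree of the constraints fixed, polynomial time suffices (Theorem~\ref{thm:dec}).
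\item For one convex polyhedron with algebraic data, we decide whether the exact MOAS is semialgebraic, and whether it is a polyhedron, even when the recursion does not stop. If it is, we compute it (Theorem~\ref{thm:semi}).
\item We show that the problem is coNP-hard when the dimension varies, and at least as hard as the Positivity Problem when disturbances are allowed (Proposition~\ref{prop:hard}).
\item We give explicit answers for classes of tracking problems. For example, with decoupled, underdamped, non-resonant axes, the exact MOAS of any finite union of bounded axis-parallel hyperrectangles is finitely determined (Proposition~\ref{prop:box}).
\end{itemize}

Earlier work in control provides sufficient conditions and bounds. Non-convex constraints are treated for asymptotically stable systems in \cite{WJO}, and the number of steps is bounded under the classical assumptions in \cite{OK}. The paper \cite{AG} shows by examples how finite determination fails without such assumptions, and \cite{WA} studies the recursion for difference inclusions. For a single linear inequality, the question is dual to the finite generation of a reachability cone, for which spectral criteria are known \cite{RR,BF}.

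The closest decidability results concern termination of linear loops, that is, emptiness of the MOAS. This is decidable for convex polyhedral constraints \cite{Tiwari} and for compact semialgebraic ones \cite{NOW}. Emptiness after finitely many steps is decided in \cite{FGGL} for convex polyhedral constraints and real eigenvalues. Theorem~\ref{thm:dec} extends the last result to all eigenvalues and all semialgebraic constraints. We borrow from \cite{OW} the use of Kronecker's theorem, Masser's bound and quantifier elimination to handle oscillating modes. Lemma~\ref{lem:E} follows the analysis of eventually non-terminating points in \cite{OPW}. The new step is to look backward in time from a violation, normalizing each constraint separately. Finite determination then depends only on long but finite windows of time. These can be placed away from the exceptional phases that make the Positivity Problem hard.

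Section~\ref{sec:test} describes the setting and the test. Section~\ref{sec:theory} contains the general results and their proofs. Section~\ref{sec:track} applies to reference tracking.

\subsection{Notation}
The sign of $a\in\R$ is $\sgn a\in\{-1,0,1\}$. The \emph{phase} of a complex number $\mu\ne0$ is $\mu/|\mu|$. Products and powers of vectors with unit-modulus entries are taken entrywise, and $\theta^{a}=\prod_j\theta_j^{a_j}$ for $a\in\mathbb Z^n$. A polyhedron is a finite intersection of closed half-spaces, and a polytope is a bounded polyhedron. A set is \emph{semialgebraic} if it is a finite Boolean combination of polynomial inequalities. An \emph{exponential polynomial} is a sequence $\sum_{\mu,j}c_{\mu,j}k^j\mu^k$ with finitely many nonzero \emph{bases} $\mu$. Its coefficients are unique.

\subsection{Classical facts}
\begin{itemize}
\item[(F1)] First-order sentences over the reals with algebraic coefficients are decidable, and quantifiers can be eliminated effectively. For integer coefficients and a fixed number of variables, the time is polynomial in the length of the sentence and in the degrees \cite{BPR}.
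\item[(F2)] (Kronecker; see \cite{OW}.) Let $\gamma\in\mathbb C^n$ have unit-modulus entries. For every $k_0$, the closure of $\{\gamma^k:k\ge k_0\}$ is the compact group $\T$ of unit-modulus vectors $\theta$ with $\theta^a=1$ whenever $\gamma^a=1$, $a\in\mathbb Z^n$. If the multiplicative group generated by $\gamma_1,\dots,\gamma_n$ is torsion-free, then $\T$ is a connected torus.
\item[(F3)] (Masser \cite{Masser}; see \cite{OW}.) For algebraic $\gamma$, a basis of the lattice $\{a:\gamma^a=1\}$ is computable. If $n$ and the degrees of the $\gamma_j$ are bounded, a basis with polynomially bounded entries is found in polynomial time.
\item[(F4)] (Pringsheim.) A nonzero exponential polynomial that is nonnegative for all $k\ge1$ has a positive real base among its bases of largest modulus.
\end{itemize}

\section{A test for finite determination}\label{sec:test}
\subsection{Admissible sets}
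Consider the system and constraint
\begin{equation}\label{eq:plant}
x_{k+1}=Ax_k+Bv,\qquad y_k=Cx_k+Dv\in\cY,
\end{equation}
with a constant reference $v$. With $z=(v,x)$, this is a special case of
\begin{equation}\label{eq:sys}
z_{k+1}=\Phi z_k,\qquad z_k\in\cZ\subseteq\R^n .
\end{equation}
In \eqref{eq:sys} we allow any real matrix $\Phi$ and any semialgebraic set $\cZ$. We write
\[
\cZ=\{z:\sigma(z)\in\cS\},\qquad \sigma(z)=(\sgn h_i(z))_{i=1}^m,
\]
where the $h_i$ are polynomials of degree at most $\delta\geq1$ and the set $\cS$ of allowed sign vectors is given by a Boolean formula. For a union of polytopes, $\delta=1$. Let
\[
\cO_t=\{z:\Phi^kz\in\cZ,\ 0\le k\le t\},\qquad \cO_\infty=\bigcap_{t\ge0}\cO_t .
\]
The MOAS $\cO_\infty$ is \textbf{finitely determined} if $\cO_\infty=\cO_t$ for some $t$. Since $\cO_{t+1}=\{z\in\cZ:\Phi z\in\cO_t\}$, this holds if and only if $\cO_t=\cO_{t+1}$ for some $t$.

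\begin{ass}\label{ass:nf}
$\Phi$ is invertible, and the multiplicative group generated by the phases of its eigenvalues is torsion-free.
\end{ass}
This is only a normal form.
\begin{lem}\label{lem:nf}
Every pair $(\Phi,\cZ)$ can be replaced by a pair that satisfies Assumption~\ref{ass:nf}, without changing whether $\cO_\infty$ is finitely determined, semialgebraic or polyhedral. The replacement does not increase $n$ or $\delta$, keeps a polyhedral $\cZ$ polyhedral, and is effective for algebraic data.
\end{lem}
\begin{proof}
The subspace $V=\Phi^n\R^n$ is invariant, and $\Phi$ is invertible on it. The admissible sets of the restriction to $V$ are $\cO_t\cap V$. Conversely, for $t$ finite or infinite,
\begin{equation}\label{eq:lift}
\cO_{t+n}=\{z\in\cO_n:\Phi^nz\in\cO_t\cap V\}.
\end{equation}
Hence restriction to $V$ preserves the three properties. (If $V=\{0\}$, then $\cO_\infty=\cO_n$.)

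Now let $\Phi$ be invertible. The group generated by the phases of its eigenvalues has a finite torsion subgroup. Its order $p$ can be computed from the lattice in (F3). Replace $(\Phi,\cZ)$ by $(\Phi^p,\cO_{p-1})$. The new group is torsion-free, and the new admissible sets are $\cO_{p(t+1)-1}$.
\end{proof}

\subsection{Profiles}
Let Assumption~\ref{ass:nf} hold and put $\Psi=\Phi^{-1}$. Let $\gamma$ be the vector of phases of the eigenvalues of $\Psi$, and let $\T$ be the connected torus given by (F2). Let $\Lambda$ be the set of products of at most $\delta$ eigenvalues of $\Psi$, with repetitions allowed and the empty product included. The Jordan form of $\Psi$ gives
\begin{equation}\label{eq:exp}
h_i(\Psi^kz)=\sum_{\mu\in\Lambda}\sum_{j=0}^{\delta(n-1)}c_{i,\mu,j}(z)\,k^j\mu^k ,\quad k\geq0,
\end{equation}
where the $c_{i,\mu,j}$ are polynomials in $z$. The real sequences of this form make up a finite-dimensional space. We give it the Euclidean norm of the coefficients.

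A \emph{level} is a pair $(\rho,j)$ with $\rho=|\mu|$ for some $\mu\in\Lambda$ and $0\le j\le\delta(n-1)$. Levels are ordered lexicographically, that is, by the growth of $k^j\rho^k$. For $\mu\in\Lambda$, let $\chi_\mu$ be the monomial on $\T$ with $\chi_\mu(\gamma^k)=(\mu/|\mu|)^k$. The \emph{form} of a sequence $s$ at level $(\rho,j)$ is the real function
\[
\theta\mapsto\sum_{|\mu|=\rho}c_{\mu,j}\,\chi_\mu(\theta),\qquad\theta\in\T .
\]
The \emph{leading level} of $s\ne0$ is the highest level with a nonzero coefficient, and the \emph{leading form} $f_s$ is the form at that level. We set $f_0=0$. If $(\rho,j)$ is the leading level, then
\begin{equation}\label{eq:asym}
s(k)=k^j\rho^k\big(f_s(\gamma^k)+o(1)\big)\quad\text{as }k\to\infty .
\end{equation}
Distinct bases of equal modulus give distinct characters of $\T$, which are linearly independent. So for $s\ne0$ the function $f_s$ is real analytic and not identically zero. As $\T$ is connected, its zero set is closed and nowhere dense.

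\begin{Def}
The \textbf{profile} of $z$ is the $m$-tuple of sequences $k\mapsto h_i(\Psi^kz)$, each divided by its own norm. A zero sequence is left as it is. The compact set $\cK$ is the closure of the set of profiles of all points $z\notin\cZ$.
\end{Def}
\begin{Def}
Let $\mathbf s=(s_1,\dots,s_m)\in\cK$. A point $\theta\in\T$ is \textbf{regular} for $\mathbf s$ if $f_{s_i}(\theta)\ne0$ whenever $s_i\ne0$. We call $\mathbf s$ an \textbf{obstruction} if
\[
\sigma_{\mathbf s}(\theta)\triangleq(\sgn f_{s_i}(\theta))_{i=1}^m\in\cS\quad\text{for every regular }\theta .
\]
\end{Def}
The regular points form an open dense subset of $\T$. Nothing is required at the other points.

For an illustration, take $y_k=v+2^{-k}e$ and $\cY=[0,1]$, with $h_1=1-y$ and $h_2=y$. The point $v=1+2\epsilon$, $e=-\epsilon$ violates the constraint. Its backward sequences are $\epsilon(2^k-2)$ and $1+\epsilon(2-2^k)$. The second one is eventually negative, so the profile of this point is not an obstruction. As $\epsilon\to0$, the profiles tend to $((2^k-2)/\sqrt5,\,1)$, which is one. This shows the role of the closure and of the separate normalizations.

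\subsection{The algorithm}
We now express the existence of an obstruction by a sentence with few variables. For a level $a$, let $N_{i,a}(z)$ be the sum of the squared moduli of the coefficients in \eqref{eq:exp} at that level, and let $N_i=\sum_aN_{i,a}$. Let $\eta_0$ be the reciprocal of the number of levels.

Suppose $0<\eta<\eta_0$ and $N_i(z)>0$. Let $a_i$ be the highest level with $N_{i,a_i}(z)>\eta N_i(z)$, and let $g_i(z,\theta)$ be the form of \eqref{eq:exp} at level $a_i$. If $N_i(z)=0$, put $g_i=0$. With $i$ ranging over the indices for which $N_i(z)>0$, consider the conditions
\begin{itemize}
\item[(C1)] $N_{i,a}(z)\le\epsilon N_i(z)$ for all such $i$ and all $a>a_i$;
\item[(C2)] for every $\theta\in\T$, if $g_i(z,\theta)^2>\epsilon N_i(z)$ for all such $i$, then $(\sgn g_l(z,\theta))_{l=1}^m\in\cS$.
\end{itemize}
The sentence is
\begin{equation}\label{eq:sent}
\exists\eta\in(0,\eta_0)\ \ \forall\epsilon\in(0,\eta)\ \ \exists z\notin\cZ:\ \text{(C1) and (C2)}.
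\end{equation}

\begin{algorithm}
\caption{Exact MOAS, or a proof that the recursion never stops.}\label{alg}
\begin{algorithmic}[1]
\Require $\Phi$ and $\cZ$ with real algebraic data.
\State Bring the pair to normal form using Lemma~\ref{lem:nf}.
\State Compute the expansions \eqref{eq:exp} and equations for $\T$.
\If{\eqref{eq:sent} is true} \Return ``not finitely determined''
\EndIf
\State For the original pair, find the first $t$ with $\cO_t=\cO_{t+1}$.
\State \Return $\cO_t$
\end{algorithmic}
\end{algorithm}

If $\cY$ is a finite union of polytopes, the set returned by Algorithm~\ref{alg} is a finite union of polyhedra. It contains the MOAS of every subset of $\cY$, and hence the safe set of \cite{CK}.

\section{Theoretical analysis}\label{sec:theory}
\subsection{Characterization and decidability}
The first lemma passes from a limit of profiles back to actual trajectories.
\begin{lem}\label{lem:transfer}
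Suppose the profiles of $z^1,z^2,\dots$ converge to $\mathbf s$, and let $\theta$ be regular for $\mathbf s$. There are a neighborhood $U$ of $\theta$ and an integer $k_0$ with the following property. For each $k\ge k_0$ with $\gamma^k\in U$, we have $\sigma(\Psi^kz^\nu)=\sigma_{\mathbf s}(\theta)$ for all sufficiently large $\nu$.
\end{lem}
\begin{proof}
Suppose $s_i\ne0$. By \eqref{eq:asym} and continuity, we can choose $U$ and $k_0$ such that $s_i(k)$ has the nonzero sign of $f_{s_i}(\theta)$ whenever $k\ge k_0$ and $\gamma^k\in U$. Fix such a $k$. Evaluation at $k$ is continuous, and normalization preserves signs. So $h_i(\Psi^kz^\nu)$ has the same sign for large $\nu$.

Suppose $s_i=0$. Each component of a profile has norm zero or one. Hence the sequence $k\mapsto h_i(\Psi^kz^\nu)$ is zero for large $\nu$. Intersecting the finitely many neighborhoods and taking the largest $k_0$ completes the proof.
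\end{proof}

\begin{thm}\label{thm:crit}
Let $\cZ$ be semialgebraic and let Assumption~\ref{ass:nf} hold. Then $\cO_\infty$ is finitely determined if and only if $\cK$ contains no obstruction.
\end{thm}
\begin{proof}
Suppose that $\cO_\infty$ is not finitely determined. For each $\nu\ge1$, choose $w^\nu\in\cO_{\nu-1}\setminus\cO_\nu$ and put $z^\nu=\Phi^\nu w^\nu$. Then
\begin{equation}\label{eq:back}
z^\nu\notin\cZ,\qquad\Psi^kz^\nu\in\cZ\quad(1\le k\le\nu).
\end{equation}
Along a subsequence, the profiles of $z^\nu$ converge to some $\mathbf s\in\cK$. Let $\theta$ be regular for $\mathbf s$, and take $U,k_0$ from Lemma~\ref{lem:transfer}. By (F2), some $k\ge\max(k_0,1)$ has $\gamma^k\in U$. For large $\nu$ we get $\sigma_{\mathbf s}(\theta)=\sigma(\Psi^kz^\nu)$, which lies in $\cS$ by \eqref{eq:back}. Thus $\mathbf s$ is an obstruction.

Conversely, let $\mathbf s$ be an obstruction, and let the profiles of points $z^\nu\notin\cZ$ converge to it. Fix $t\ge0$. The regular points form an open dense set, so there is a $\theta$ such that all of
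\[
\theta,\ \theta\gamma,\ \dots,\ \theta\gamma^t
\]
are regular. Lemma~\ref{lem:transfer} gives a neighborhood $U_l$ of each $\theta\gamma^l$, and a common $k_0$. By (F2), there is $k\ge k_0$ with $\gamma^k$ so close to $\theta$ that $\gamma^{k+l}\in U_l$ for $l=0,\dots,t$. For one sufficiently large $\nu$,
\[
\sigma(\Psi^{k+l}z^\nu)=\sigma_{\mathbf s}(\theta\gamma^l)\in\cS,\qquad l=0,\dots,t .
\]
So $w=\Psi^{k+t}z^\nu$ belongs to $\cO_t$. But $\Phi^{k+t}w=z^\nu\notin\cZ$, so $w\notin\cO_\infty$. Hence $\cO_t\ne\cO_\infty$ for every $t$.
\end{proof}

\begin{rem}
The second half of the proof does not locate the first violation of the trajectory from $w$. It only needs $t+1$ admissible steps followed by a violation at some later time. This is why no Diophantine estimate enters.
\end{rem}

\begin{lem}\label{lem:sent}
Sentence \eqref{eq:sent} is true if and only if $\cK$ contains an obstruction.
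\end{lem}
\begin{proof}
Let the profiles of $z^\nu\notin\cZ$ converge to an obstruction $\mathbf s$. Choose $\eta\in(0,\eta_0)$ smaller than the squared norm of the leading-level coefficients of each nonzero $s_i$, and let $\epsilon\in(0,\eta)$. For large $\nu$, we have $N_i(z^\nu)>0$ exactly when $s_i\ne0$. For these $i$, the level $a_i$ is the leading level of $s_i$, and (C1) holds. Moreover,
\begin{equation}\label{eq:unif}
g_i(z^\nu,\cdot)/\sqrt{N_i(z^\nu)}\to f_{s_i}\quad\text{uniformly on }\T .
\end{equation}
Take $\nu$ so large that the error in \eqref{eq:unif} is below $\sqrt\epsilon$. Any $\theta$ that meets the premise of (C2) is then regular, and its sign vector is $\sigma_{\mathbf s}(\theta)\in\cS$. So \eqref{eq:sent} holds.

Conversely, let \eqref{eq:sent} hold with some $\eta$, and take witnesses $z^\nu$ for a sequence $\epsilon_\nu\to0$. Pass to a subsequence along which the profiles converge to some $\mathbf s\in\cK$, and along which the set $\{i:N_i>0\}$ and the levels $a_i$ are constant. For $i$ in this set, the coefficients of $s_i$ at level $a_i$ have squared norm at least $\eta$. By (C1), those at higher levels vanish. Hence $a_i$ is the leading level and \eqref{eq:unif} holds. A regular $\theta$ therefore meets the premise of (C2) for large $\nu$, and (C2) gives $\sigma_{\mathbf s}(\theta)\in\cS$.
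\end{proof}

\begin{thm}\label{thm:dec}
For any $\Phi$ and any semialgebraic $\cZ$ with real algebraic data, Algorithm~\ref{alg} terminates. It decides whether $\cO_\infty$ is finitely determined, and returns $\cO_\infty$ if it is. For rational data and fixed $n$ and $\delta$, the decision (lines 1--3) takes time polynomial in the bit length of the input.
\end{thm}
\begin{proof}
The expansions \eqref{eq:exp} and the order of the levels are obtained by exact computation with algebraic numbers. By (F2) and (F3), the torus $\T$ is given by computable polynomial equations in the real and imaginary parts of $\theta$. The choice of each $a_i$ is a finite case distinction on polynomial inequalities. So \eqref{eq:sent} is a first-order sentence, and (F1) decides it. By Lemmas~\ref{lem:nf} and~\ref{lem:sent} and Theorem~\ref{thm:crit}, it is false exactly when $\cO_\infty$ is finitely determined. In that case line 4 terminates, and each of its tests is decided by (F1).

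Now let the data be rational, with $n$ and $\delta$ fixed. The eigenvalues, their moduli and $\sqrt{-1}$ generate a number field of bounded degree, in which arithmetic and comparisons take polynomial time. Such a field has boundedly many roots of unity, so the power $p$ in Lemma~\ref{lem:nf} is bounded. The number of levels is bounded too. Hence \eqref{eq:sent} has polynomial length and, by (F3), polynomial degree. Its variables are $\eta$, $\epsilon$, $z$ and $\theta$, which amount to at most $3n+2$ real variables. One more variable, for a primitive element of the field of real coefficients, makes all coefficients integers. The time bound follows from (F1).
\end{proof}

\subsection{Exact descriptions for convex polyhedra}
The MOAS can have a finite description without being finitely determined. In the illustration of Section~\ref{sec:test}, it is $\{0\le v\le1,\ 0\le v+e\le1\}$. For an irrational rotation of the plane and a centered square, it is a disk. We show that for a convex polyhedron all such cases arise from one computable set.

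In this subsection, $\cZ=\{z:h_i(z)\ge0,\ i=1,\dots,m\}$ with affine $h_i$, and Assumption~\ref{ass:nf} holds. Let
\[
\cE_0=\bigcup_{k\ge0}\Phi^{-k}\cO_\infty
\]
be the set of eventually admissible points, and let $\cE$ be its closure. The union is increasing, so $\cE_0$ and $\cE$ are convex. Also $\Phi\cE=\cE$.

\begin{lem}\label{lem:E}
The set $\cE$ is semialgebraic, and it is computable for algebraic data.
\end{lem}
\begin{proof}
We use levels and leading forms as before, now for the forward sequences $k\mapsto h_i(\Phi^kz)$. Let $\mathcal A$ be the set of $z$ for which all $m$ leading forms are nonnegative on $\T$. By (F1), $\mathcal A$ and its closure are semialgebraic, and computable for algebraic data. By \eqref{eq:asym} and (F2), $\cE_0\subseteq\mathcal A$. It remains to show that $\mathcal A\subseteq\cE$.

Let $z\in\mathcal A$. Let $\bar z$ be its spectral projection onto the generalized eigenspaces of the positive real eigenvalues. Since $h_i$ is affine, $h_i(\Phi^k\bar z)$ consists of the terms of $h_i(\Phi^kz)$ with positive bases. If the latter sequence is zero, so is the former. Otherwise its leading form $f$ is nonnegative and not zero, so it has a mean $c>0$ over $\T$. This mean is the coefficient of the positive base at the leading level. Hence, for $0<\epsilon<1$, the point $(1-\epsilon)z+\epsilon\bar z$ has the leading form $(1-\epsilon)f+\epsilon c\ge\epsilon c$. By \eqref{eq:asym}, this point lies in $\cE_0$. Letting $\epsilon\to0$ gives $z\in\cE$.
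\end{proof}

\begin{thm}\label{thm:semi}
Let $\cZ$ be a convex polyhedron and let Assumption~\ref{ass:nf} hold. Then $\cO_\infty$ is semialgebraic if and only if
\begin{equation}\label{eq:OE}
\cO_\infty=\cO_t\cap\cE\quad\text{for some }t .
\end{equation}
Consequently, for every $\Phi$ and every convex polyhedron with algebraic data, it is decidable whether $\cO_\infty$ is semialgebraic and whether it is a polyhedron. If so, a description can be computed.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:E}, \eqref{eq:OE} implies that $\cO_\infty$ is semialgebraic. For the converse, let $\cO_\infty$ be semialgebraic. If it is empty, so is $\cE$. Otherwise let $L$ be its affine hull. We have $\Phi L\subseteq L$, and so $\Phi L=L$ by dimension. Thus $\cE\subseteq L$. From now on, interiors, boundaries and hyperplanes are taken in $L$.

\emph{Step 1: $\cO_\infty$ is locally polyhedral in $\inte\cE$.} By convexity, a point $b\in\inte\cE$ lies in $\inte\cE_0$. It is thus interior to a simplex with vertices in $\cE_0$. These vertices lie in a single set $\Phi^{-k}\cO_\infty$, which is then a neighborhood of $b$. Since $\cO_\infty=\cO_k\cap\Phi^{-k}\cO_\infty$, the sets $\cO_\infty$ and $\cO_k\cap L$ coincide near $b$.

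\emph{Step 2: choice of $t$.} Let $\mathcal H$ be the countable family of hyperplanes defined by those functions $h_i\circ\Phi^k$ that are not constant on $L$. Call a member \emph{active} if a nonempty relatively open part of it lies in $\partial\cO_\infty$. The boundary of a semialgebraic set lies in the zero set of a nonzero polynomial. Each active hyperplane gives a linear factor of this polynomial, so there are finitely many. Choose $t$ such that each of them is defined by some $h_i\circ\Phi^k$ with $k\le t$.

\emph{Step 3: proof of \eqref{eq:OE}.} Clearly $\cO_\infty\subseteq\cO_t\cap\cE$. Suppose that $w\in(\cO_t\cap\cE)\setminus\cO_\infty$. Choose $a\in\inte\cO_\infty$ such that no point of the segment $[a,w)$ lies on two distinct members of $\mathcal H$. This excludes only a countable union of null sets of points $a$.

The segment leaves the closed set $\cO_\infty$ at a point $b\ne w$, and $b\in\inte\cE$ by convexity. By Step 1, $b$ lies on a member of $\mathcal H$, and by the choice of $a$ on only one. So $\cO_\infty$ is a half-space near $b$, and that member is active. It is defined by some $h_i\circ\Phi^k$ with $k\le t$. This function is positive at $a$ and zero at $b$, hence negative at $w$. This contradicts $w\in\cO_t$.

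\emph{Step 4: the decision.} Reduce to Assumption~\ref{ass:nf} by Lemma~\ref{lem:nf}. The admissible sets of the semialgebraic constraint $\cZ\cap\cE$ are $\cO_t\cap\cE$, and their intersection is $\cO_\infty$. So Theorem~\ref{thm:dec} decides \eqref{eq:OE} and returns a description, which \eqref{eq:lift} lifts to the original space. If this set is a polyhedron, the argument of Step 2 bounds its number of facets by the sum of the degrees in the description. Being a polyhedron is then a first-order sentence.
\end{proof}

\begin{rem}
The equivalence in Theorem~\ref{thm:semi} needs convexity. For $\Phi=1/2$ and $\cZ=\R\setminus(1,3)$, we have $\cE=\R$ and $\cO_\infty=(-\infty,1]$, whereas $\cO_t=(-\infty,1]\cup[3\cdot2^t,\infty)$.
\end{rem}

\subsection{Limits of the result}
With an additive disturbance, $\cO_t$ is the set of initial states that satisfy the constraints up to time $t$ for all disturbance sequences \cite{KG}. The Positivity Problem asks, for rational $c,M,b$, whether $u_j=cM^jb\ge0$ for all $j\ge0$.

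\begin{prop}\label{prop:hard}
(i) If the dimension is part of the input, deciding finite determination for \eqref{eq:plant} is coNP-hard, even for Schur $A$ and unions of hyperrectangles.

(ii) An algorithm that decides finite determination for rational Schur systems with one disturbance $w_k\in[0,1]$ and one constraint polytope would decide the Positivity Problem.
\end{prop}
\begin{proof}
Both parts use the sequence $\xi_k=4^{-k}-2^{-t-k}$. It lies in $[0,1]$ for $k\le t$ and is negative for $k>t$.

(i) Take a Boolean formula in disjunctive normal form with $q$ variables. Represent each term by a box $T\subseteq[0,1]^q$, using $[1/2,1]$ for a positive literal and $[0,1/2]$ for a negative one. The boxes cover the cube if and only if the formula is a tautology. Let $A=\mathrm{diag}(1/2,1/4)$, $B=0$, $y=(v,x_1+x_2)$, and
\[
\cY=[0,1]^{q+1}\cup\bigcup\nolimits_T\big(T\times[-1,1]\big).
\]
If the boxes cover the cube, then $\cY=[0,1]^q\times[-1,1]$, and the MOAS is finitely determined by the result of \cite{GT} applied to $x$. Otherwise, an uncovered $v$ and the initial state $(-2^{-t},1)$ give the last output $\xi_k$. So $\cO_t\ne\cO_\infty$ for every $t$.

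(ii) Scaling $M$ by a positive rational, we may assume $\|M\|_\infty\le1/2$. Consider
\[
x_{k+1}=Mx_k-bw_k,\quad \alpha_{k+1}=\alpha_k/2,\quad\beta_{k+1}=\beta_k/4 .
\]
Bound all state components in absolute value by $1+2\|b\|_\infty$. Also impose $cx+\alpha+\beta+\bar u\ge0$, where $\bar u=c(I-M)^{-1}b=\sum_ju_j$. At time $k$, the worst-case value of the left side is
\[
cM^kx_0+2^{-k}\alpha_0+4^{-k}\beta_0+\bar u-\sum_{j<k}\max(u_j,0).
\]
If some $u_j<0$, this tends to a negative limit, uniformly over the bounded initial states. Then $\cO_t$ is empty for large $t$, so the MOAS is finitely determined. If all $u_j\ge0$, take $x_0=-(I-M)^{-1}b$, $\alpha_0=-2^{-t}$ and $\beta_0=1$. The state bounds hold at all times, and the displayed value equals $\xi_k$. So the MOAS is not finitely determined.
\end{proof}

\section{Application to reference tracking}\label{sec:track}
We return to \eqref{eq:plant}, with $A$ Schur. The output is
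\[
y_k=H_\infty v+CA^ke,\qquad H_\infty=D+C(I-A)^{-1}B,
\]
where $e=x_0-(I-A)^{-1}Bv$. The following cases can be settled directly, for arbitrary real data.

\subsection{Convex cells}
Part (i) below is the governor form of the single-inequality results in \cite{RR,BF}. We include a short proof.

\begin{prop}\label{prop:convex}
(i) If $A$ has no eigenvalue in $(0,1)$, there is a $t$, depending only on $A$, such that $\cO_\infty=\cO_t$ for every convex $\cY$.

(ii) Suppose that $A$ has an observable eigenvalue in $(0,1)$ and that $H_\infty$ has full row rank. Then $\cO_\infty$ is not finitely determined for any nonempty finite union $\cY$ of full-dimensional polytopes.
\end{prop}
\begin{proof}
(i) Write the minimal polynomial of $A$ as $\zeta^aq(\zeta)$ with $q(0)\ne0$. Let $\mathcal L$ be the space of two-sided real sequences that obey the recurrence with characteristic polynomial $(\zeta-1)q(\zeta)$. From time $a$ on, each output component agrees with a member of $\mathcal L$.

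We claim that for some $\tau$, the inequalities $s_0,\dots,s_\tau\ge0$ imply $s_{\tau+1}\ge0$ on $\mathcal L$. Otherwise, shifting, normalizing and passing to a limit gives $0\ne s\in\mathcal L$ with $s_0\le0$ and $s_{-k}\ge0$ for all $k\ge1$. Every base of $k\mapsto s_{-k}$ other than $1$ has modulus greater than one and is not a positive real. By (F4), no such base occurs. So $s$ is a nonzero constant, which is impossible.

By Farkas' lemma, $s_{\tau+1}=\sum_{j=0}^\tau c_js_j$ on $\mathcal L$ with all $c_j\ge0$. Constant sequences give $\sum_jc_j=1$. Thus every output after time $t=a+\tau$ is a convex combination of earlier ones.

(ii) Let $Ae=\lambda e$ with $\lambda\in(0,1)$ and $w=Ce\ne0$. A line parallel to $w$ through an interior point meets $\cY$ in finitely many disjoint closed intervals. Let $p$ be the end, in the direction $w$, of a nondegenerate one. By the rank condition, $p+\epsilon(\lambda^t-\lambda^k)w$ is an output trajectory. For small $\epsilon>0$, it lies in $\cY$ exactly for $k\le t$.
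\end{proof}

\subsection{Unions of hyperrectangles}
Consider $d$ decoupled underdamped axes, so that every output trajectory has the form
\begin{equation}\label{eq:osc}
y_{k,i}=\bar y_i+a_ir_i^k\cos(k\omega_i+\varphi_i),\qquad i=1,\dots,d .
\end{equation}
Here $r_i\in(0,1)$ and $\omega_i$ are fixed, while $\bar y_i$, $a_i\ge0$ and $\varphi_i$ depend on $(v,x_0)$.

\begin{prop}\label{prop:box}
Let $\omega_1,\dots,\omega_d,2\pi$ be linearly independent over the rationals. Let $\cY$ be a finite union of full-dimensional compact axis-parallel hyperrectangles. Let $\Delta$ be its diameter, and let $g$ be the least distance between two distinct parallel facet hyperplanes. Then $\cO_\infty=\cO_t$ for some $t\le\kappa(1+\log(\Delta/g))$, where $\kappa$ depends only on the system.
\end{prop}
\begin{proof}
By (F2) and compactness, there is a $t_0$ with the following property. For all phases $\varphi_i$ and all signs $\varsigma_i=\pm1$, any $t_0+1$ consecutive times include a $k$ with
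\begin{equation}\label{eq:good}
\varsigma_i\cos(k\omega_i+\varphi_i)\ge1/2\quad\text{for all }i .
\end{equation}
Let $r=\max_ir_i$, and choose $t_1\ge1$ with $r^{t_1}\le1/2$. Suppose a trajectory first leaves $\cY$ at a time
\[
t>2t_0+t_1+\log(4\Delta/g)/\log(1/r).
\]
Applying \eqref{eq:good} on $[0,t_0]$ with both signs gives $a_ir_i^{t_0}\le\Delta$.

For each $i$, choose $\varsigma_i$ such that no facet coordinate lies strictly between $y_{t,i}$ and $y_{t,i}+\varsigma_ig/2$. One of the two signs works, by the definition of $g$. Choose $k\in[t-t_1-t_0,\,t-t_1]$ satisfying \eqref{eq:good}. Then
\[
\varsigma_i(y_{k,i}-\bar y_i)\ge a_ir_i^k/2\ge a_ir_i^t\ge\varsigma_i(y_{t,i}-\bar y_i),
\]
and $|y_{k,i}-y_{t,i}|\le2\Delta r^{k-t_0}<g/2$. Hence $0\le\varsigma_i(y_{k,i}-y_{t,i})<g/2$ for every $i$. By the choice of the signs, each hyperrectangle of $\cY$ that contains $y_k$ also contains $y_t$. Since $y_k\in\cY$ and $y_t\notin\cY$, this is a contradiction.
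\end{proof}

Consider the three-axis mass--spring--damper system of \cite{CK}, discretized exactly with period $0.05$\,s. Its angles are $0.03\sqrt{11}$, $0.006\sqrt{69}$ and $0.035\sqrt{51}$, which together with $2\pi$ are linearly independent over the rationals. Proposition~\ref{prop:box} applies to its position constraints, and Proposition~\ref{prop:convex}(i) to its velocity bounds. So for that system, the exact MOAS of the whole non-convex free space is finitely determined, for any finite union of hyperrectangles.

\subsection{Reentrant corners}
For non-convex constraints the eigenvalues alone do not decide the question.

\begin{prop}\label{prop:corner}
Let $H_\infty$ have full row rank. Suppose that $CA^ke=s_kw$ for some vectors $e,w$ and a real sequence $s_k$ that is not eventually zero. Suppose that near some point $p$,
\[
\cY=\{y:a(y-p)\le0\}\cup\{y:b(y-p)\le0\},
\]
where the row vectors $a,b$ are linearly independent and $(aw)(bw)<0$. Then $\cO_\infty$ is not finitely determined.
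\end{prop}
\begin{proof}
Since $s_k\to0$, the sequence takes infinitely many values. So there are arbitrarily large $t$ with $s_t\notin\{s_0,\dots,s_{t-1}\}$. Choose $q$ with $aq=bq=1$, and consider the output trajectory
\[
y_k=p+\epsilon q+\epsilon'(s_k-s_t)w .
\]
Take $\epsilon'>0$ small, and then $\epsilon>0$ much smaller. The trajectory stays near $p$, and $y_t\notin\cY$. For $k<t$, one of $a(y_k-p)$ and $b(y_k-p)$ is negative, so $y_k\in\cY$.
\end{proof}

As an example, take two axes as in Proposition~\ref{prop:box}, each with an independently assignable steady state, in an L-shaped room. If the walls are parallel to the axes, the MOAS is finitely determined. If the room is rotated by $45^\circ$, it is not: apply Proposition~\ref{prop:corner} with $w$ along one axis. In both cases every convex cell of the room has a finitely determined MOAS.

\section{Conclusion}
For disturbance-free linear systems with semialgebraic constraints and algebraic data, one can decide whether the exact MOAS recursion stops. For a convex polyhedron, one can also decide whether the MOAS has any semialgebraic description. The general test uses quantifier elimination, and we have not implemented it or assessed its practical speed. The steady-state margin also enters the convergence proofs of reference governors, and that role is not addressed here. Two questions remain open: how large the stopping time can be in general, and whether Theorem~\ref{thm:semi} has a counterpart for unions of polytopes.

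\end{document}
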